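# The Exact Price of Multigranular Privacy in Node Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Differential Privacy (GDP) gives every node a prediction while hiding each node's attributes, and any $k$ of its edges, from the other nodes. Several architectures satisfy GDP, but the best accuracy that it permits has been unknown. We determine this accuracy, with exact constants, on the two-class contextual stochastic block model with large average degree $d$. Let $\lambda$ be the strength of the graph signal, $\tau$ the fraction of test nodes, and $R_*$ the error of an oracle that knows all other labels. For large $\lambda$ there is a phase transition at the privacy budget

$$\varepsilon_c=\frac{2\lambda\sqrt{\pi\tau R_*}}{\lceil 2\lambda\sqrt d/k\rceil}.$$

Above $\varepsilon_c$, the optimal error is $O(R_*)$. Below $\varepsilon_c$, it is a positive constant that we identify. Without features, this constant is $\frac12\big(1-\sin\frac{\pi\varepsilon}{2\varepsilon_c}\big)$. The critical budget is exponentially smaller than the budget needed by noisy aggregation, and protecting slightly more than $2\lambda\sqrt d$ edges is as expensive as protecting a whole neighborhood. When the test fraction is small, we also determine the node-level trade-off for every fixed $\lambda$. Our mechanism is private on all graphs, with no degree bound, and our lower bound holds for all mechanisms.

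## 1 Introduction

A graph learning method classifies a node by consulting its neighbors. Its predictions can therefore disclose the neighbors' data, even when its weights were trained with differential privacy (DP). Chien et al. [1] formalized this problem as Graph Differential Privacy (GDP). They also introduced $k$-neighbor-level adjacency, which protects a node's attributes together with $k$ of its edges. The parameter $k$ is meant to let a practitioner exchange topology privacy for utility.

Their analysis concerns two architectures. The standard graph convolution of GAP [2] needs noise whose variance grows with the maximum degree, for every $k$. Their decoupled convolution needs noise whose variance grows with $k$. In their node-level experiments, both lose to a classifier that ignores the graph on four of seven benchmarks. They examine this effect on the contextual stochastic block model (cSBM), and conjecture that better designs exist. The underlying questions are independent of any architecture. How much accuracy must GDP cost? How much can be gained by lowering $k$?

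**Our contributions.** We answer both questions on the cSBM with a known feature distribution, through upper and lower bounds whose constants match. Theorem 4.1 gives the critical budget $\varepsilon_c$ and the entire accuracy curve below it. The critical budget is proportional to $\lambda\sqrt{R_*}$, because a node needs to pay only for its effect on neighbors whose predictions are in doubt. As a function of $k$, it is a staircase whose last step lies at $k=2\lambda\sqrt d$, far below the degree. Theorem 4.2 covers every fixed signal strength when the test fraction is small. It expresses the optimal error as a variational problem with a Fisher information constraint.

The main obstacle in the upper bound is that privacy is a worst-case requirement. A typical node has few undecided neighbors, but an adversarial node may have no others. We introduce a private audit that finds and removes such nodes at vanishing cost. After the audit, the worst-case privacy loss equals the typical loss, including the constant. The lower bound is a fingerprinting argument localized to the undecided nodes.

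All proofs are given in full in the Appendix.

## 2 Related works

**DP-GNNs and private block models.** Node-private training was studied in [3], and private predictions in [1, 2]. These works analyze particular mechanisms and give no lower bound on classification error over all mechanisms. Zhang et al. [4] bound the error of an edge-private graph convolution. Recent works on block models [5, 6, 7] treat the node-private publication of an entire partition, where polynomially small error requires $\varepsilon=\Omega(\log n)$. Under GDP, a node's prediction may depend freely on its own data, so that obstruction does not apply. We know of no earlier exact trade-off for node-private prediction, and of no lower bound for $k$-neighbor-level adjacency that covers all mechanisms.

**Data-dependent privacy analysis.** The idea of charging a user only for uncertain answers that involve that user appears in [8, 9], and retiring users whose budget is exhausted appears in [8, 10]. Our audit is inspired by these works. It measures the Fisher information of the final predictions before they are made, which is how it obtains a sharp constant. Aden-Ali et al. [11] construct a randomized degree projection that is stable in distribution. Our peeling step has the same purpose, and we analyze it separately because we need a vanishing Rényi cost uniformly in $n$. We also use McShane's extension formula [12], following the use of Lipschitz extensions for node privacy in [13, 14].

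**Lower bounds and Fisher information.** Our lower bound builds on fingerprinting and score attacks [15, 16], and on the comparison between sparse random graphs and Gaussian matrices [17, 18]. Fisher information is known to govern optimal additive noise under many compositions [19].

## 3 Preliminaries

**Notation.** We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We set $\mathrm{clip}(z)=\max(-1,\min(1,z))$ and $\log_+z=\max(0,\log z)$. Graphs are simple and undirected, with node set $[n]$. For a node $r$, the set $\mathcal P_j(r)$ consists of the endpoints of the simple paths of length exactly $j$ that start at $r$. A prime marks a quantity computed from an adjacent dataset.

**Node classification on the cSBM.** We use the parametrization of [1, 20], with a known feature distribution. The labels $y_u\in\{\pm1\}$ are independent and uniform. Given the labels, all edges and features are independent, with

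$$\Pr(\mathbf A_{uv}=1)=\frac{d+\lambda\sqrt d\,y_uy_v}{n},\qquad X_u\sim N(\nu y_u,1).$$

Here $d$ is an integer, $\lambda>0$ and $\nu\ge0$. A fixed set $\mathcal T$ of $\lfloor\tau n\rfloor$ test nodes is unlabeled, where $0<\tau<1$. The dataset is $\mathcal D=(\mathbf X,\mathbf Y,\mathbf A)$, with $Y_u=0$ on $\mathcal T$ and $Y_u=y_u$ elsewhere. A mechanism returns $\widehat Y_v\in\{\pm1\}$ for each $v\in\mathcal T$. Its error is the expected fraction of test nodes with $\widehat Y_v\ne y_v$.

We always let $n\to\infty$ first and $d\to\infty$ second. In this limit, $(y_v,X_v,d^{-1/2}\sum_u\mathbf A_{uv}y_u)$ converges in law to a triple $(y,X,S)$. Given $y$, the variables $X\sim N(\nu y,1)$ and $S\sim N(\lambda y,1)$ are independent. The density of $(X,S)$ is

$$p(x,s)=c_\lambda\,\varphi(x)\,e^{-s^2/2}\cosh(\lambda s+\nu x),\qquad c_\lambda=e^{-\nu^2/2}\varphi(\lambda).\tag{1}$$

The Bayes error for predicting $y$ from $(X,S)$ is $R_*=\Phi(-\sqrt{\lambda^2+\nu^2})$. As $\lambda\to\infty$, we have $R_*\sim c_\lambda/\lambda$.

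### 3.1 Graph Differential Privacy (GDP)

**Definition 3.1 ($k$-neighbor-level adjacency [1]).** Two datasets *differ at $r$* if they agree except in the feature of $r$, its label if $r\notin\mathcal T$, and the edges at $r$. They are *$k$-adjacent at $r$* if, in addition, at most $k$ edges are inserted or deleted. The case $k=n$ is node-level adjacency.

**Definition 3.2 (GDP).** Fix an order $\alpha>1$. A mechanism is *$\varepsilon$-private* if, for all $r$ and all datasets that are $k$-adjacent at $r$,

$$D_\alpha\big(\widehat{\mathbf Y}_{\setminus r}\,\big\|\,\widehat{\mathbf Y}'_{\setminus r}\big)\le\alpha\varepsilon^2/2.$$

Here $D_\alpha$ is the Rényi divergence [21], and $\widehat{\mathbf Y}_{\setminus r}$ lists the predictions of all test nodes other than $r$.

With this normalization, a Gaussian mechanism with sensitivity $\Delta$ and standard deviation $\Delta/\varepsilon$ has budget $\varepsilon$.

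Definition 3.2 is a form of joint DP [22]. Chien et al. state GDP for one recipient at a time, but their Theorems 5.1, 5.3 and 5.4 bound the divergence of all rows other than $r$ together. We adopt the guarantee provided by those theorems, since it remains meaningful when recipients compare their predictions.

We consider two choices of granularity.

- Let $k=\lfloor2\kappa\lambda\sqrt d\rfloor$, for a fixed $\kappa>0$ such that $1/\kappa$ is not an integer. Then we set $N=\lceil1/\kappa\rceil$.
- Let $k=n$. Then we set $N=1$.

Turning a typical member of one class into a typical member of the other takes about $2\lambda\sqrt d$ edge changes, and hence $N$ adjacency steps.

Let $\mathrm{Err}_{n,d}(\varepsilon)$ be the infimum of the error over all $\varepsilon$-private mechanisms. Define

$$\mathrm{Err}^-=\liminf_d\liminf_n\mathrm{Err}_{n,d},\qquad \mathrm{Err}^+=\limsup_d\limsup_n\mathrm{Err}_{n,d}.$$

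A statement about $\mathrm{Err}$ is asserted for both.

## 4 The optimal privacy-utility trade-off

Let $f_\pm(x)=\varphi(x\mp\nu)$ be the two feature densities. For $t\ge0$, define

$$\mathcal A_\nu(t)=\sup\left\{\frac12\int\big|f_+(x)e^{\mathrm ig(x)}-f_-(x)\big|\,dx\ :\ g:\mathbb R\to[0,\pi],\ \int g^2\varphi\le\pi^2t^2\right\}.$$

**Theorem 4.1.** Fix $\alpha,\tau,\nu$, the choice of granularity, and $t>0$. Let

$$\varepsilon_c=\frac{2\lambda\sqrt{\pi\tau R_*}}{N}.$$

The following hold as $\lambda\to\infty$.

1. $\mathrm{Err}(t\varepsilon_c)\to\frac12(1-\mathcal A_\nu(t))$. This limit is positive if and only if $t<1$. For $\nu=0$ and $t\le1$, it equals $\frac12(1-\sin\frac{\pi t}2)$.
2. If $t>1$, then
$$R_*\le\mathrm{Err}(t\varepsilon_c)\le\Big(2\sec\frac{\pi}{2t^2}-1+o(1)\Big)R_*.$$

*Sketch of the proof:* Take $N=1$ and $\nu=0$. Suppose that a node with score $s$ receives a random sign with mean $\sin\theta(s)$. This sign has Fisher information $\theta'(s)^2$ about $s$. Changing one node's class moves about $\tau d$ scores by $2/\sqrt d$ each, which suggests $\varepsilon^2=4\tau\,\mathbb E\,\theta'(S)^2$.

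Raising $\theta$ by an angle $g$ between the class centers $\pm\lambda$ requires $\mathbb E\,\theta'(S)^2\ge g^2/\int_{-\lambda}^{\lambda}p_S^{-1}$, where $p_S$ is the density of $S$. The right side is asymptotic to $g^2\lambda^2R_*/\pi$. The budget $t\varepsilon_c$ therefore buys the angle $\pi t$, while perfect classification needs the angle $\pi$. Section 5 achieves this average-case cost with a worst-case guarantee. Section 6 shows that no mechanism does better. Appendix F combines the two.

**Comparison with noisy aggregation.** Grant a graph convolution the true labels of all neighbors, and suppose that every node has only $\tau d$ test neighbors. The normalized sums have sensitivity $2\sqrt\tau$, so Gaussian perturbation gives the error

$$\Phi\Big(-\sqrt{\nu^2+\lambda^2/(1+4\tau/\varepsilon^2)}\Big).$$

This tends to zero only if $\varepsilon\lambda\to\infty$, and it is $O(R_*)$ only if $\varepsilon=\Omega(\lambda)$. Theorem 4.1 reaches $O(R_*)$ with $\varepsilon=\Theta(\sqrt\lambda\,e^{-\lambda^2/4})$.

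**The value of granularity.** Lowering $k$ from $n$ to $2.01\lambda\sqrt d$ changes neither $\varepsilon_c$ nor the limiting curve, although only a vanishing fraction of each neighborhood is then protected. Below $2\lambda\sqrt d$, the budget improves by exactly the integer factor $N$.

Our second result does not need a strong signal. Call a measurable function $\theta(x,s)$ *admissible* if $\sup|\theta|<\pi/2$ and its first two derivatives in $s$ exist and are uniformly bounded.

**Theorem 4.2.** Fix $\alpha>1$, $\lambda>0$, $\nu\ge0$ and $b>0$, and let $N=1$. As $\tau\to0$,

$$\mathrm{Err}\big(2\sqrt{\tau b}\big)\to V(b):=\inf\Big\{\tfrac12\,\mathbb E\big[1-y\sin\theta(X,S)\big]:\ \theta\text{ admissible},\ \mathbb E\,(\partial_s\theta(X,S))^2\le b\Big\}.$$

Moreover, $V(b)<\Phi(-\nu)$.

The number $\Phi(-\nu)$ is the error of the best nonprivate classifier that ignores the graph. In this regime, an optimal mechanism therefore profits from the graph however weak the signal and however small the budget.

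## 5 A mechanism with optimal GDP guarantees

### 5.1 Stable scores

A *score* assigns a real number $S_v(\mathcal D)$, depending only on $(\mathbf A,\mathbf Y)$, to each test node $v$.

**Definition 5.1 (Stability).** For $L\ge0$, let $\omega_j=L^{j-1}d^{-j/2}$, with $\omega_1=d^{-1/2}$. Fix a test node $v$. A *move at $r\neq v$* passes between two datasets that differ at $r$. Its *price* is

$$\sum_{j=1}^3\omega_j\big(\mathbf 1[v\in\mathcal P_j(r)]+\mathbf 1[v\in\mathcal P'_j(r)]\big),\tag{2}$$

with one exception. A move is *gentle* if it changes at most $k$ edges and $r$ is a neighbor of $v$ both before and after it. For a gentle move, the term $j=1$ is replaced by $2\omega_1/N$. A score is *$(N,L)$-stable* if, for every $v$, no move changes $S_v$ by more than its price.

The *one-hop score* $S_v=d^{-1/2}\sum_u\mathbf A_{uv}Y_u$ is $(1,0)$-stable, and it suffices for Theorem 4.2.

For Theorem 4.1, we must also use the unlabeled neighbors. Call $\mathcal D$ *tree-like at $v$* if distinct paths of length at most three from $v$ have distinct endpoints. In that case, root these paths at $v$ and pass messages toward the root:

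$$m_w=\chi_2\Big(\frac1{\sqrt d}\sum_{z\text{ child of }w}Y_z\Big),\quad m_u=\chi_1\Big(\frac1{\sqrt d}\sum_{w\text{ child of }u}m_w\Big),\quad S_v=\frac1{\sqrt d}\sum_{u\text{ child of }v}m_u.\tag{3}$$

The activations are

$$\chi_2(s)=\mathrm{clip}\Big(\frac{2s}{(1-\tau)\lambda}\Big),\qquad\chi_1(s)=\frac1N\sum_{i=1}^N\mathrm{clip}\Big(\frac{s/\lambda-z_i}{c_0}\Big).$$

If $N=1$, take $z_1=0$ and $c_0=1/2$. Otherwise, take $z_i=(2i-N-1)(\kappa+c_0)$, with $c_0>0$ so small that $(N-1)(\kappa+c_0)+c_0<1$.

Thus $\chi_1$ is a staircase whose ramps have height $2/N$ and are separated by flat pieces of length $2\kappa\lambda$. Both activations are odd and $L$-Lipschitz for some $L=O(1/\lambda)$, and

$$|s-s'|\le k/\sqrt d\quad\Longrightarrow\quad|\chi_1(s)-\chi_1(s')|\le2/N.\tag{4}$$

**Lemma 5.2.** There is an $(N,L)$-stable score, defined on all datasets, that equals (3) whenever the dataset is tree-like at $v$.

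We call it the *three-hop score*. No noise is added to its hidden layers.

### 5.2 Audited prediction

The mechanism takes a stable score, an admissible $\theta$, and a load limit $J>0$. Let $F=(\partial_s\theta)^2$ and $T=\lceil d^{1/10}\rceil$. We assume that $d$ is large enough that $F\le T/2$. To *delete* a node means to remove all its edges. A deleted test node still receives a prediction. The deletions within a round are simultaneous, and all random draws use fresh randomness.

**Algorithm 1 (Audited prediction).**

1. **Peel.** Let $D_1=3d\cdot2^{\lceil\log_2n\rceil}$. Obtain $D_2,D_3,\dots$ by halving down to $3d$, and then repeat $3d$ twice more. In round $i$, draw $E_{u,i}\sim\mathrm{Exp}(1)$ for every node $u$. Delete $u$ if its current degree satisfies
$$\deg(u)-D_i^{3/4}\log E_{u,i}>D_i.$$
Call the result $\mathcal D_0$. The sets $\mathcal P_j(u)$ in step 2 are computed in $\mathcal D_0$.

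2. **Audit.** Draw $I$ uniformly from $\{1,\dots,T\}$. For $i=0,\dots,I-1$, do the following.
   - For each test node $v$, let $M_v^i=\max_{l\le i}F(X_v,S_v(\mathcal D_l))$. Draw a *report* $\zeta_v\in\{\pm T\}$ with mean $M_v^i$.
   - For each node $u$ and each $j\in\{1,2,3\}$, compute the *noisy load*
   $$d^{-j}\sum_{v\in\mathcal P_j(u)\cap\mathcal T}\zeta_v+N(0,T^{-2}).$$
   - Obtain $\mathcal D_{i+1}$ from $\mathcal D_i$ by deleting every node that has a noisy load above $J$.

3. **Predict.** For each test node $v$, draw $\widehat Y_v\in\{\pm1\}$ with mean $\sin\theta(X_v,S_v(\mathcal D_I))$.

**Theorem 5.3.** Fix $\alpha,\theta,J,N,L$. If $N\ge2$, assume that $k=O(\sqrt d)$. With any $(N,L)$-stable score, Algorithm 1 is $\varepsilon$-private on all datasets for

$$\varepsilon=2\sqrt J\,\big(1/N+L+L^2\big)+o(1).$$

The term $o(1)$ vanishes as $d\to\infty$, uniformly in $n$.

*Sketch of the proof:* Each report is so noisy that publishing all of them would cost $o(1)$. Each load averages many reports, so it is nevertheless accurate. Deleting overloaded nodes changes the scores and can overload other nodes. The running maximum makes the loads monotone and bounded, so they barely change in a randomly chosen round. A node that survives until that round has load at most $J+o(1)$, and its load bounds the cost of step 3. See Appendix C.

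On the cSBM, the limit in law of $(y_v,X_v,S_v)$ is a triple $(y,X,\widehat S)$ in which $X$ and $\widehat S$ are independent given $y$.

**Theorem 5.4.** For the one-hop score, $\widehat S\sim N((1-\tau)\lambda y,1-\tau)$. For the three-hop score, $\widehat S/\varsigma\sim N(\hat\lambda y,1)$, where $\varsigma$ and $\hat\lambda/\lambda$ are both $1+O(e^{-c\lambda^2})$ for some $c>0$. In either case, if $J>\tau\,\mathbb EF(X,\widehat S)$, then the error of Algorithm 1 converges to $\frac12\mathbb E[1-y\sin\theta(X,\widehat S)]$.

## 6 A lower bound for all GDP mechanisms

A general mechanism may use the entire graph and correlate its predictions. We show that it still obeys a weak form of the Fisher information constraint. For $0<\rho\le1$, let $\Gamma(\rho)=1+6\sqrt{\rho\log(e/\rho)}$. Also let

$$\delta^2=N^2\,\frac{e^{\alpha(\alpha-1)\varepsilon^2/2}-1}{2\alpha(\alpha-1)},$$

so that $\delta\sim N\varepsilon/2$ as $\varepsilon\to0$.

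**Theorem 6.1.** Fix $\alpha,\lambda,\nu,\tau,\varepsilon$ and the choice of granularity. There is a measurable $q:\mathbb R^2\to[-1,1]$ with the following two properties.

First, $\mathrm{Err}^-(\varepsilon)=\frac12\mathbb E[1-y\,q(X,S)]$.

Second, let $\sigma$ be a sign with conditional mean $q(X,S)$ given $(y,X,S)$. For a function $\psi(\sigma,x,s)$ that is smooth and compactly supported in $(x,s)$, write $\|\psi\|^2=\mathbb E\,\psi(\sigma,X,S)^2$ and

$$\Lambda(\psi)=\mathbb E\big[(S-\lambda y)\psi-\partial_s\psi\big].$$

Then, for all $s_0\in(0,\infty]$ and all $\rho$ with $\tau\Pr(|S|\le s_0)<\rho\le1$,

$$\Lambda(\psi)\le\frac\delta{\sqrt\tau}\Big(\Gamma(\rho)\|\psi\|+7\,\|\psi\mathbf 1_{|S|>s_0}\|\Big)+\delta^2\,\mathbb E\max_{\sigma=\pm1}|\partial_s\psi(\sigma,X,S)|.\tag{5}$$

*Sketch of the proof:* An attacker estimates $y_r$ by summing $\psi$ over the neighbors of $r$. The correlation between this statistic and $y_r$ is $\tau\Lambda(\psi)$. Privacy says that the posterior mean of $y_r$ has second moment at most $\delta^2$. What remains is a bilinear form in the centered adjacency matrix. That matrix has norm close to one on vectors of small support, such as vectors supported on the undecided nodes. This is why correlated noise does not help. See Appendix E.

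## 7 Conclusions

We determined the optimal accuracy of GDP on the large-degree cSBM, both for strong graph signals and for small test fractions. The cost of privacy is governed by the mass of nodes near the decision boundary. A private audit makes this typical cost valid on every graph. Finer topology granularity helps only when $k$ is below the number of edge changes that would move a node into the other class.

## A Limitations

The results concern two balanced classes and known model parameters. In particular, the features have a known distribution, whereas [20] has an unknown high-dimensional feature direction. The limits are iterated, and we have not optimized the convergence in $d$. We do not determine the exact curve when $\lambda$ and $\tau$ are both fixed.

Given $\theta$, Algorithm 1 runs in polynomial time with the one-hop score. The three-hop score is easy to evaluate at tree-like nodes. At other nodes it is defined by an exponential-size minimization, so we claim no efficient implementation for Theorem 4.1.

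## B Proof of Lemma 5.2

Fix $v$. Any two datasets can be joined, as far as $(\mathbf A,\mathbf Y)$ is concerned, by moves at nodes other than $v$. Let $\mathrm{dist}_v$ be the least total price of such a sequence. It suffices to prove that

$$|S_v(\mathcal D)-S_v(\mathcal D')|\le\mathrm{dist}_v(\mathcal D,\mathcal D')\tag{6}$$

when both datasets are tree-like at $v$. Indeed, the McShane extension

$$\mathcal D\mapsto\min_{\mathcal D'\text{ tree-like at }v}\big[S_v(\mathcal D')+\mathrm{dist}_v(\mathcal D,\mathcal D')\big]$$

is then stable and agrees with (3).

Fix a sequence of moves from $\mathcal D$ to $\mathcal D'$. The intermediate graphs are arbitrary. We charge the nodes of the tree in $\mathcal D$ to the unprimed indicators in (2), and the nodes of the tree in $\mathcal D'$ to the primed ones. A node occupies at most one position in each tree, so no indicator will be charged twice.

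*Depth one.* Let $\mathcal K$ be the set of neighbors of $v$ in $\mathcal D$ at which every move, if any, is gentle. These nodes remain neighbors of $v$ throughout.

A neighbor $u\notin\mathcal K$ in $\mathcal D$ is still adjacent to $v$ just before its first non-gentle move. That move pays $\omega_1$, which covers the contribution $|m_u|/\sqrt d$. A neighbor $u\notin\mathcal K$ in $\mathcal D'$ is covered in the same way by its last non-gentle move.

*Depth two.* Let $u\in\mathcal K$ be moved $n_u$ times. Call $w$ *quiet for $u$* if $w$ is never moved and no move at $u$ changes the pair $uw$. A quiet node is a child of $u$ in both trees or in neither.

Let $w$ be a child of $u$ in $\mathcal D$ that is not quiet. Consider the first move that is made at $w$ or that changes $uw$. There are two cases.

- (a) It is a move at $u$ that deletes $uw$.
- (b) It is a move at $w$, made while the path $v,u,w$ is present. This move pays $\omega_2$.

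Classify the children of $u$ in $\mathcal D'$ that are not quiet by the last such move. In case (a), this move is now an insertion. Across both trees, at most $n_uk$ children therefore fall under (a). Let $e_u$ be the number that fall under (b).

*Depth three.* Let $w$ be a quiet child of $u$. A child of $w$ that is never moved appears in both trees with the same label. Any other child of $w$ pays $\omega_3$ at its first move if it appears in $\mathcal D$, and at its last move if it appears in $\mathcal D'$. Let $e'_u$ count these appearances over all quiet children $w$ of $u$.

The arguments of $\chi_1$ at $u$ in the two trees differ by at most $n_uk/\sqrt d+e_u/\sqrt d+Le'_u/d$. Applying (4) $n_u$ times, and then the Lipschitz bound, gives

$$d^{-1/2}|m_u-m'_u|\le n_u\frac{2\omega_1}N+e_u\omega_2+e'_u\omega_3.$$

The gentle moves at $u$ pay for the first term, and the other two terms were paid above. Summing over $u$ proves (6). ∎

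## C Proof of Theorem 5.3

We use a standard exponential martingale argument to compose steps whose costs are random.

**Lemma C.1.** Let $\mathsf P,\mathsf Q$ be laws of a finite sequence, and let $\beta>\alpha>1$. Let $\Sigma$ be the sum, over all steps, of the divergences $D_\beta$ between the two conditional laws of that step given the past. Assume that these divergences are finite. With $c=(\alpha-1)(\beta-1)/(\beta-\alpha)$,

$$D_\alpha(\mathsf P\|\mathsf Q)\le c^{-1}\log\mathbb E_{\mathsf P}e^{c\Sigma}.$$

*Proof.* Let $\mathcal L=d\mathsf P/d\mathsf Q$. Successive conditioning gives $\mathbb E_{\mathsf P}(\mathcal Le^{-\Sigma})^{\beta-1}=1$. Apply Hölder's inequality to $\mathcal L^{\alpha-1}=(\mathcal Le^{-\Sigma})^{\alpha-1}e^{(\alpha-1)\Sigma}$, with exponents $\frac{\beta-1}{\alpha-1}$ and $\frac{\beta-1}{\beta-\alpha}$. ∎

Fix $\beta>\alpha$ and datasets $\mathcal D,\mathcal D'$ that are $k$-adjacent at $r$. Define the *transcript* to list the following items in the order in which they are generated:

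- the noisy degrees and noisy loads of all nodes other than $r$;
- the noise variables in the degree and load tests of $r$, but not the results of those tests;
- the index $I$ and all reports;
- the predictions $\widehat{\mathbf Y}_{\setminus r}$.

Let $\mathsf P,\mathsf Q$ be its laws under $\mathcal D,\mathcal D'$. By data processing, it suffices to bound $D_\alpha(\mathsf P\|\mathsf Q)$.

A transcript and a dataset together determine a run of the algorithm. Given one transcript, the two runs delete the same nodes, except possibly $r$. Their current datasets therefore always differ only at $r$. The index $I$ and the noise variables of $r$ contribute nothing to $\Sigma$.

All probabilities below are under $\mathsf P$. All estimates are uniform in $n$ and in the pair of datasets. We write $o_{\mathsf P}(1)$ for a quantity that tends to zero in probability as $d\to\infty$.

**Step 1: the cost of peeling.** The noisy degree of $u$ in round $i$ is a one-to-one function of an exponential variable with rate $\exp(\deg(u)/D_i^{3/4})$. The divergence between exponential laws whose rates have ratio $e^\Delta$ is $O(\Delta^2)$ for small $\Delta$.

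The degree of $u\ne r$ differs between the runs by at most one, and only if $u$ is a current neighbor of $r$ in one of them. At the start of round $i$, node $r$ has degree at most $2D_i(1+\log_+E_{r,i-1})$ in each run, where $E_{r,0}=1$. The total cost of peeling therefore satisfies

$$\Sigma_1\le C\sum_iD_i^{-1/2}(1+\log_+E_{r,i-1}).$$

Since $\sum_iD_i^{-1/2}=O(d^{-1/2})$, Jensen's inequality gives $\mathbb Ee^{c\Sigma_1}\to1$ for every fixed $c>0$.

**Step 2: neighborhood sizes.** Let $\mathcal P_j,\mathcal P'_j$ be the sets $\mathcal P_j(r)$ after peeling in the two runs. Put

$$W=1+\sum_{j=1}^3d^{-j}\big(|\mathcal P_j|+|\mathcal P'_j|\big).$$

After a round $i$ with threshold $3d$, every node $u$ has degree at most $\xi_{u,i}=4d(1+\log_+E_{u,i})$ in both runs. Apply this bound to $r$ in the first of the three such rounds. Apply it to the remaining neighbors of $r$ in the second round, and to their remaining neighbors in the third.

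Each list of nodes is determined before the corresponding variables $\xi$ are drawn. For a list of $m$ nodes, possibly with repetitions, and a convex increasing function $\phi$, Jensen's inequality gives $\mathbb E\phi(\sum\xi_{u,i})\le\mathbb E\phi(m\xi)$. The right side is again convex and increasing in $m$. Iterating gives $\mathbb E\phi(|\mathcal P_j|)\le\mathbb E\phi(\xi_1\cdots\xi_j)$, with independent factors. The same holds for $\mathcal P'_j$.

Since $\mathbb E\exp(c(1+\log_+E)^9)<\infty$ for every $c$, we obtain

$$\mathbb Ee^{cW^3}=O(1)\quad\text{for every fixed }c.\tag{7}$$

The same argument shows that, in either run, the expected number of paths of length $j$ from $r$ whose first edge is one of the changed edges is $O(kd^{j-1})$.

**Step 3: the cost of the audit.** Deletions only remove paths, and $F$ is Lipschitz in $s$. Stability therefore gives, for $v\ne r$,

$$|M_v^i-M_v^{i\,\prime}|\le C\sum_jd^{-j/2}\big(\mathbf 1[v\in\mathcal P_j]+\mathbf 1[v\in\mathcal P'_j]\big).$$

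For $v=r$, the difference is $O(1)$. The sum of the squared differences is $O(W)$, so one round of reports costs $O(W/T^2)$.

Now condition on the reports. The $j$-th load of $u\ne r$ differs between the runs only through paths that contain $r$. Suppose that such a path reaches $r$ after $l\ge1$ steps. In the run containing that path, $u\in\mathcal P_l$ and the endpoint lies in $\mathcal P_{j-l}$, where $\mathcal P_0=\{r\}$. The vector of load differences thus has Euclidean norm at most

$$Td^{-j}\sum_{l=1}^j\Big(|\mathcal P_l|^{1/2}|\mathcal P_{j-l}|+|\mathcal P'_l|^{1/2}|\mathcal P'_{j-l}|\Big)=O\big(TW^{3/2}d^{-1/2}\big).$$

One round of noisy loads costs $O(T^4W^3/d)$. Over at most $T$ rounds, the audit costs

$$\Sigma_2=O\big(W/T+T^5W^3/d\big)=o(1)\,W^3.$$

**Step 4: a surviving node has small load.** Let $\mathcal P$ be one of $\mathcal P_j,\mathcal P'_j$. Put $\ell_i=d^{-j}\sum_{v\in\mathcal P\cap\mathcal T}M_v^i$, where $M_v^i$ always refers to the run on $\mathcal D$.

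For the analysis, continue the audit for all $T$ rounds. This trajectory is independent of $I$, and $\ell_i$ is nondecreasing and at most $CW$. Hence $\mathbb E(\ell_I-\ell_{I-1})=O(1/T)$.

The noisy load of $r$ formed from $\mathcal P$ in round $I-1$ has conditional mean $\ell_{I-1}$. Its conditional variance is $O(T^2W/d+T^{-2})$. If $r$ survives in the run to which $\mathcal P$ belongs, this noisy load is at most $J$. On that event,

$$d^{-j}\sum_{v\in\mathcal P\cap\mathcal T}F_v\le\ell_I\le J+o_{\mathsf P}(1),\qquad F_v:=F(X_v,S_v(\mathcal D_I)).\tag{8}$$

**Step 5: the two runs agree on $r$ when $N\ge2$.** In this case $k=O(\sqrt d)$. As long as the runs agree on the status of $r$, its two degrees differ by at most $k$. The variable $\log E$ has a bounded density. A first disagreement during peeling therefore has probability $O(k\sum_iD_i^{-3/4})=o(1)$.

If the runs agree after peeling, every node of $\mathcal P_j\triangle\mathcal P'_j$ is the endpoint of a path that starts with a changed edge. The two $j$-th loads of $r$ differ by at most $Td^{-j}|\mathcal P_j\triangle\mathcal P'_j|$. Their common noise has density at most $T$. By Step 2, a first disagreement during the audit has probability $O(T^3k/d)=o(1)$.

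**Step 6: the cost of the predictions.** For $v\ne r$, let $\Delta_v$ be the difference between the two final scores. By stability, $|\Delta_v|=O(d^{-1/2})$ and $\sum_v\Delta_v^2=O(W)$.

A sign with mean $\sin\theta$ has Fisher information one about $\theta$. Since $\theta$ is admissible, Taylor expansion bounds the cost of the predictions by

$$\Sigma_3\le\frac\beta2\sum_{v\in\mathcal T\setminus\{r\}}F_v\Delta_v^2+O(Wd^{-1/2}).$$

In particular, $\Sigma_3=O(W)$ always.

Bound $|\Delta_v|$ by the price (2) for the two final datasets, and use the triangle inequality in the seminorm weighted by $F_v$. A run in which $r$ was deleted contributes nothing. By (8), a run in which $r$ survives contributes at most $L^{j-1}\sqrt J+o_{\mathsf P}(1)$ for each $j$.

If $N\ge2$, Step 5 allows us to assume that $r$ survives in both runs or in neither. In the first case, the gentle price applies at every common neighbor of $r$. There are at most $k$ other neighbors. The terms with $j=1$ then contribute at most $2\sqrt J/N+O(\sqrt{k/d})+o_{\mathsf P}(1)$ in total. Thus, for every $N$,

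$$\Sigma_3\le\beta\varepsilon_0^2/2+o_{\mathsf P}(1),\qquad\varepsilon_0=2\sqrt J\,(1/N+L+L^2).$$

**Step 7: conclusion.** The total cost $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$ satisfies both $\Sigma\le\beta\varepsilon_0^2/2+o_{\mathsf P}(1)$ and $\Sigma\le\Sigma_1+CW^3$. By Step 1 and (7), the variables $e^{c\Sigma}$ are uniformly integrable. Lemma C.1 gives $D_\alpha(\mathsf P\|\mathsf Q)\le\beta\varepsilon_0^2/2+o(1)$. Since $\beta>\alpha$ was arbitrary, the theorem follows. ∎

## D Proof of Theorem 5.4

We use the standard local limit of the block model [23]. For fixed $d$ and $n\to\infty$, a neighborhood of any fixed radius converges in total variation to the following tree. Each node has $\mathrm{Poisson}(\frac{d+\lambda\sqrt d}2)$ children of its own class and $\mathrm{Poisson}(\frac{d-\lambda\sqrt d}2)$ children of the other class. Each child is a test node independently with probability $\tau$.

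**The law of the score.** Suppose that the children of a node send independent bounded messages, with conditional mean $\mu_1y_{\rm child}$ and second moment $\mu_2$. By the central limit theorem for compound Poisson sums, their sum divided by $\sqrt d$ converges to $N(\lambda\mu_1y_{\rm parent},\mu_2)$.

The messages $Y_z$ have $\mu_1=\mu_2=1-\tau$. This gives the law of the one-hop score.

For the three-hop score, apply the same fact three times. Each activation equals one beyond a fixed fraction, less than one, of the mean of its argument in class $+1$, provided that $\lambda$ is large. Gaussian tail bounds and oddness then give $\mu_1,\mu_2=1-O(e^{-c\lambda^2})$, first for $m_w$ and then for $m_u$. Take $\varsigma=\sqrt{\mu_2}$ and $\hat\lambda=\lambda\mu_1/\varsigma$, using the moments of $m_u$.

**Bad nodes are rare.** Draw all the randomness of the algorithm in advance, generating the reports from uniform variables. Call $u$ *bad* if at least one of the following holds.

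- Its original degree exceeds $2d$.
- It would fail some peeling test if its degree were $2d$.
- It would fail one of the $T$ audit rounds if no node were ever deleted.

The first event has probability at most $e^{-cd}$. The second has probability at most $\sum_i\exp(-D_i^{1/4}/3)\le e^{-cd^{1/4}}$.

For the third event, work on the tree rooted at $u$, and fix a small $\eta>0$. With probability $1-e^{-cd}$, each level $j\le3$ has at most $(1+\eta)d^j/2$ nodes of each class. The score of a node on level $j$ is within $d^{-1/2}$ of the score computed from its descendants alone.

Condition on the shape and classes of the first $j$ levels. The descendant scores, features and test indicators on level $j$ are then independent across nodes. By Hoeffding's inequality, with probability $1-e^{-cd}$,

$$d^{-j}\sum_{v\in\mathcal P_j(u)\cap\mathcal T}F(X_v,S_v)\le\tau\,\mathbb EF(X,\widehat S)+O(\eta).$$

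In a given round, the randomness of the reports adds more than $\eta$ with probability at most $e^{-cd/T^2}$. The Gaussian noise does so with probability at most $e^{-cT^2}$. Since $J>\tau\mathbb EF(X,\widehat S)$, a sufficiently small $\eta$ gives

$$\limsup_n\Pr(u\text{ is bad})\le e^{-cd^{1/5}}$$

for all large $d$.

**Deletions do not spread far.** Suppose that the ball of radius $6T+3$ around $v$ is a tree with no bad node. Then no node in this ball is peeled.

Suppose next that, before some audit round, no node within distance $l$ of $v$ has been deleted. Every node within distance $l-6$ of $v$ then has the same noisy loads as in the run without deletions, so it survives the round. By induction, the ball of radius three around $v$ remains intact. Hence $S_v(\mathcal D_I)=S_v(\mathcal D)$.

Comparison with a branching process shows that the size of a ball of radius $l$ has $L^2$ norm at most $(4d)^l$. Sum over the bad nodes and apply the Cauchy–Schwarz inequality. As $n\to\infty$, the expected fraction of nodes within distance $6T+3$ of a bad node is at most

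$$e^{-cd^{1/5}/2}(4d)^{6T+3}.$$

This tends to zero because $T=\lceil d^{1/10}\rceil$. All but a vanishing fraction of the test nodes therefore keep their original scores, and the formula for the error follows. ∎

## E Proof of Theorem 6.1

**Lemma E.1.** Suppose that two datasets are joined by at most $N$ steps, each of which is $k$-adjacent at $r$. Let $P,Q$ be the corresponding laws of $\widehat{\mathbf Y}_{\setminus r}$ under an $\varepsilon$-private mechanism. Then $\sum(\sqrt P-\sqrt Q)^2\le\delta^2$.

*Proof.* By the triangle inequality, it suffices to treat one step and $N=1$. Privacy holds in both directions, so the supports agree. Write $P/Q=e^{2z}$. Then

$$P^\alpha Q^{1-\alpha}+Q^\alpha P^{1-\alpha}-P-Q=4\sqrt{PQ}\,\sinh(\alpha z)\sinh((\alpha-1)z).$$

The product of the hyperbolic sines is at least $\alpha(\alpha-1)z\sinh z\ge4\alpha(\alpha-1)\sinh^2(z/2)$. The right side is therefore at least $4\alpha(\alpha-1)(\sqrt P-\sqrt Q)^2$. The left side sums to at most $2(e^{\alpha(\alpha-1)\varepsilon^2/2}-1)$. ∎

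The next lemma uses the Gaussian comparison method of [17, 18].

**Lemma E.2.** Let $\mathbf A^0$ be the adjacency matrix of $G(n,(d-\lambda\sqrt d)/n)$, and let $\mathbf B=(\mathbf A^0-\mathbb E\mathbf A^0)/\sqrt d$. Fix $\rho\in(0,1]$. As $n\to\infty$ and then $d\to\infty$,

$$\frac1n\,\mathbb E\sup_{\mathbf u,\mathbf w}\big[\mathbf u^\top\mathbf B\mathbf w-\Gamma(\rho)\|\mathbf u\|\|\mathbf w\|\big]\to0.$$

The supremum is over $\mathbf u,\mathbf w\in[-1,1]^n$ such that $\mathbf w$ has at most $\rho n$ nonzero entries.

*Proof.* The supremum is nonnegative. Round all coordinates toward zero to multiples of $1/d$. This increases neither norms nor supports. It changes the bilinear form by at most $\frac2d\sum|\mathbf B_{uv}|$, whose mean is $O(n/\sqrt d)$. We may therefore maximize over at most $(2d+1)^{2n}$ pairs.

Replace the maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$, at a cost of $O(n\log d/\beta)$. The third derivative of this function with respect to an entry of $\mathbf B$ is $O(\beta^2)$. The entries above the diagonal are independent and centered. They have variance at most $1/n$ and third absolute moment at most $1/(n\sqrt d)$.

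Replace these entries, one at a time, by Gaussians of the same variance. By Taylor expansion, the expectation changes by $O(\beta^2(n/\sqrt d+\sqrt n))$. With $\beta=d^{1/6}$, all these errors are $o(n)$.

Let $\mathbf G$ be the resulting Gaussian matrix. Fix a set $U$ of $\lfloor\rho n\rfloor$ columns, and split the rows into $U^c$ and $U$. The standard norm bounds for rectangular and symmetric Gaussian matrices [24] give

$$\mathbb E\|\mathbf G_{\cdot,U}\|_{\rm op}\le(1+\sqrt\rho)+2\sqrt\rho+o(1).$$

By Gaussian concentration, this norm exceeds its mean by $z$ with probability at most $e^{-nz^2/4}$. There are at most $(e/\rho)^{\rho n}$ choices of $U$. Hence $\mathbb E(\max_U\|\mathbf G_{\cdot,U}\|_{\rm op}-\Gamma(\rho))_+\to0$. Since $\|\mathbf u\|\|\mathbf w\|\le n$, the lemma follows. ∎

We now prove the theorem. Choose a sequence of $\varepsilon$-private mechanisms whose errors tend to $\mathrm{Err}^-(\varepsilon)$. Along this sequence, $d\to\infty$ and $n$ grows as fast as we wish relative to $d$. All limits below are along this sequence.

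**Step 1: a coupling.** Write $X_u=\nu y_u+\xi_u$, with independent standard normal $\xi_u$. Take $\mathbf A^0$ as in Lemma E.2, and an independent Erdős–Rényi graph $\mathbf A^1$ with edge probability $2\lambda\sqrt d/(n-d+\lambda\sqrt d)$. Both are independent of the labels and of $\boldsymbol\xi$.

Let $\mathbf A$ contain all edges of $\mathbf A^0$, together with those edges of $\mathbf A^1$ whose endpoints have equal labels. This generates the cSBM. In this appendix, put

$$S_v=\lambda y_v+d^{-1/2}\sum_u\mathbf A^0_{uv}y_u.$$

The edges of $\mathbf A^1$ add $(1+o(1))\lambda\sqrt d$ neighbors of class $y_v$, in probability. Hence $S_v-d^{-1/2}\sum_u\mathbf A_{uv}y_u\to0$ in probability.

Two fixed nodes are asymptotically independent. The empirical law of $(y_v,X_v,S_v)$ over the test nodes therefore converges in probability to the law of $(y,X,S)$.

Pass to a subsequence on which $(y_v,X_v,S_v,\widehat Y_v)$, for a uniformly random test node $v$, converges in law to some $(y,X,S,\sigma)$. Define $q(X,S)=\mathbb E[\sigma\mid X,S]$.

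Given the dataset, the other labels and the predictions, half the log-odds of $y_v$ equals

$$\nu X_v+\operatorname{artanh}(\lambda/\sqrt d)\sum_u\mathbf A_{uv}y_u+O\Big(\frac{\sqrt d}n\Big|\sum_{u\ne v}(1-\mathbf A_{uv})y_u\Big|\Big).$$

This differs from $\nu X_v+\lambda S_v$ by a quantity that tends to zero in probability. Thus $\mathbb E[y\mid X,S,\sigma]=\tanh(\nu X+\lambda S)$. It follows that $\sigma$ and $y$ are independent given $(X,S)$. This proves the first property, and shows that $\sigma$ has the law stated in the theorem.

**Step 2: privacy bounds the posterior mean.** Let $\mathcal F_r$ be generated by $\mathbf A^0,\mathbf A^1,\boldsymbol\xi,\mathbf y_{\setminus r}$ and $\widehat{\mathbf Y}_{\setminus r}$. Put $\mu_r=\mathbb E[y_r\mid\mathcal F_r]$.

Condition on the first four of these objects. Flipping $y_r$ changes the attributes of $r$ and at most $\deg_{\mathbf A^1}(r)$ edges. This degree is concentrated around $2\lambda\sqrt d$. Since $N\kappa>1$ or $k=n$, it is at most $Nk$ with probability $1-o(1)$.

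On that event, let $P_\pm$ be the two conditional laws of $\widehat{\mathbf Y}_{\setminus r}$. By Lemma E.1, the conditional mean of $\mu_r^2$ is

$$\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}\le\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le\delta^2.$$

Hence $\mathbb E\|\boldsymbol\mu\|^2\le n(\delta^2+o(1))$.

**Step 3: the fingerprinting identity.** For test nodes $v$, let $\psi_v$ and $\dot\psi_v$ be the values of $\psi$ and $\partial_s\psi$ at $(\widehat Y_v,X_v,S_v)$. Set both to zero at labeled nodes. Define $\psi_v^r$ and $\dot\psi_v^r$ in the same way, with $S_v$ replaced by $S_v-\mathbf A^0_{rv}y_r/\sqrt d$. For $v\ne r$, these two quantities are $\mathcal F_r$-measurable. So are

$$Z_r=\sum_v\mathbf B_{rv}\psi_v^r\qquad\text{and}\qquad C_r=\frac1d\sum_v\mathbf A^0_{rv}\dot\psi_v^r.$$

Taylor expansion gives $Z_r=(\mathbf B\boldsymbol\psi)_r-y_rC_r+e_r$, where $\mathbb E|e_r|=O(d^{-1/2}+d/n)$. By measurability,

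$$\mathbb E[(y_r-\mu_r)Z_r]=0\qquad\text{and}\qquad\mathbb E[\mu_ry_rC_r]=\mathbb E[\mu_r^2C_r].$$

Summing over $r$ yields

$$\mathbb E[\mathbf y^\top\mathbf B\boldsymbol\psi]-\sum_r\mathbb EC_r=\mathbb E[\boldsymbol\mu^\top\mathbf B\boldsymbol\psi]-\sum_r\mathbb E[\mu_r^2C_r]+o(n).\tag{9}$$

From now on, we may replace $\dot\psi_v^r$ by $\dot\psi_v$ in $C_r$, at a total cost of $o(n)$.

**Step 4: estimating both sides.** The variable $(\mathbf B\mathbf y)_v$ is bounded in $L^2$, and it differs from $S_v-\lambda y_v$ by $o(1)$ in $L^2$. Also, $\deg_{\mathbf A^0}(v)/d\to1$ in $L^1$. The left side of (9) is therefore $n\tau\Lambda(\psi)+o(n)$.

On the right side, split $\boldsymbol\psi$ according to whether $|S_v|\le s_0$. With probability $1-o(1)$, the first part has at most $\rho n$ nonzero entries. After rescaling by $\sup|\psi|$, apply Lemma E.2 to this part. Apply it with $\Gamma(1)=7$ to the second part, and also to the first part on the exceptional event. Step 2 and the Cauchy–Schwarz inequality give

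$$\mathbb E[\boldsymbol\mu^\top\mathbf B\boldsymbol\psi]\le n\delta\sqrt\tau\,\Big(\Gamma(\rho)\|\psi\|+7\|\psi\mathbf 1_{|S|>s_0}\|\Big)+o(n).$$

Finally, let $h_v=\mathbf 1[v\in\mathcal T]\max_\sigma|\partial_s\psi(\sigma,X_v,S_v)|$. Since $\mathbf A^0_{rv}/d\le\mathbf B_{rv}/\sqrt d+1/n$,

$$\sum_r\mu_r^2|C_r|\le d^{-1/2}\sum_{r,v}\mu_r^2\,\mathbf B_{rv}h_v+\|\boldsymbol\mu\|^2\cdot\frac1n\sum_vh_v.$$

By Lemma E.2, the first term has mean $O(n/\sqrt d)$. The bounded average $\frac1n\sum_vh_v$ converges in probability to $\tau\,\mathbb E\max_\sigma|\partial_s\psi|$. Substitute these bounds into (9) and divide by $n\tau$. This proves (5). ∎

## F Proof of Theorem 4.1

### F.1 Properties of $\mathcal A_\nu$

The function $g\mapsto|f_+e^{\mathrm ig}-f_-|$ is Lipschitz with constant $\min(f_+,f_-)\le\varphi$. Rescaling a feasible $g$ shows that $\mathcal A_\nu$ is $\frac\pi2$-Lipschitz in $t$.

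The integrand is at most $f_++f_-$, with equality only at $g=\pi$. Hence $\mathcal A_\nu(t)=1$ for $t\ge1$. Conversely, if the objective tends to one along a sequence of functions $g$, then $g\to\pi$ in Gaussian measure. Bounded convergence then forces $t\ge1$.

For $\nu=0$, the objective is $\int\sin(g/2)\varphi$. For $t\le1$, concavity and the Cauchy–Schwarz inequality bound it by $\sin(\pi t/2)$. The constant function $g=\pi t$ attains this bound.

### F.2 The upper bounds

Let $g$ be feasible for $\mathcal A_\nu(t_0)$, where $t_0>0$. For each $x$, consider the possibly degenerate triangle with sides $f_+(x)$ and $f_-(x)$ enclosing the angle $g(x)$. Let $\beta_\pm$ be the angle between the third side and the side $f_\pm$. Put $\theta_\pm=\pm(\pi/2-\beta_\pm)$. Then $\theta_\pm\in[-\pi/2,\pi/2]$ and $\theta_+-\theta_-=g$. Projecting onto the third side gives

$$f_+\sin\theta_+-f_-\sin\theta_-=|f_+e^{\mathrm ig}-f_-|.\tag{10}$$

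Let $\gamma$ be a smooth nondecreasing function that equals zero on $(-\infty,-H]$ and one on $[H,\infty)$. Define $\mathcal E(\gamma)=\pi\int\gamma'(h)^2\cosh h\,dh$. By taking $\gamma'$ nearly proportional to $\operatorname{sech}$ on $[-H,H]$, we can make $\mathcal E(\gamma)$ arbitrarily close to

$$\frac{\pi}{2\arctan\sinh H}.\tag{11}$$

This quantity decreases to one as $H\to\infty$.

Run Algorithm 1 with the three-hop score and the admissible function

$$\theta(x,s)=(1-R_*^2)\big[\theta_-(x)+g(x)\gamma(h)\big],\qquad h=\hat\lambda s/\varsigma+\nu x.$$

The pair $(X,\widehat S/\varsigma)$ has density (1), with $\hat\lambda$ in place of $\lambda$. Bound the factor $e^{-s^2/2}$ by one and change variables to $h$. This gives

$$\mathbb EF(X,\widehat S)\le\varsigma^{-2}\hat\lambda\,c_{\hat\lambda}\,\pi t_0^2\,\mathcal E(\gamma)\sim\pi\lambda^2R_*\,t_0^2\,\mathcal E(\gamma).$$

Let $J$ be $(1+1/\lambda)\tau$ times this upper bound, so that Theorem 5.4 applies. Since $L\to0$, Theorem 5.3 gives the budget $(1+o(1))\,t_0\sqrt{\mathcal E(\gamma)}\,\varepsilon_c$. If $t_0^2\mathcal E(\gamma)<t^2$, the mechanism is therefore $t\varepsilon_c$-private for all large $\lambda$ and then all large $d$.

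For part 1, take any $t_0<t$ and choose $\gamma$ with $t_0^2\mathcal E(\gamma)<t^2$. Given $y=\pm1$, we have $h\to\pm\infty$ in probability. By (10), the error tends to $\frac12-\frac14\int|f_+e^{\mathrm ig}-f_-|$. Optimize over $g$ and let $t_0\uparrow t$.

For part 2, take $t_0=1$ and $g=\pi$. By (11), every $H$ with $\cosh H>\sec(\pi/(2t^2))$ admits a function $\gamma$ with $\mathcal E(\gamma)<t^2$. The factor $1-R_*^2$ changes the error by $O(R_*^2)$. Apart from this term, the error is at most

$$\frac{c_{\hat\lambda}}{\hat\lambda}\left(\int_{|h|>H}\frac{e^{-|h|}}2\,dh+\int_{|h|\le H}\frac{e^{|h|}}2\,dh\right)\sim(2\cosh H-1)R_*.$$

Letting $\cosh H\downarrow\sec(\pi/(2t^2))$ proves the upper bound in part 2.

### F.3 A family of test functions

Let $q:\mathbb R^2\to[-1,1]$ be measurable, and define $\Lambda$ and $\|\cdot\|$ as in Theorem 6.1. Let $K$ be a smooth, even probability density on $\mathbb R^2$ with small support, and put $\bar q=K*q$. For a bounded measurable function $a(x,s)$ with compact support, define

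$$\psi(\sigma,\cdot)=\frac{K*[(\sigma-\bar q)a]}{p}.$$

We have $\mathbb E[S-\lambda y\mid X,S]=-\partial_sp/p$. Integration by parts gives

$$\Lambda(\psi)=-\sum_{\sigma=\pm1}\iint\frac{1+\sigma q}2\,\partial_s(p\psi)=\iint a\,\partial_s\bar q.\tag{12}$$

Let $\varpi$ be the supremum of $p(z)/p(z')$ over $z\in\operatorname{supp}a$ and $z-z'\in\operatorname{supp}K$. Apply Jensen's inequality to the convolution, and then transfer the convolution to $q$. This gives

$$\|\psi\|^2\le\varpi\sum_\sigma\iint\frac{1+\sigma\bar q}2\,\frac{(\sigma-\bar q)^2a^2}p=\varpi\iint\frac{a^2(1-\bar q^2)}p.\tag{13}$$

If $K$ is supported in $[-1,1]^2$, the same argument bounds $\|\psi\mathbf 1_{|S|>s_0}\|^2$ by the right side of (13), restricted to $|s|>s_0-1$.

### F.4 The lower bounds

Let $q$ be given by Theorem 6.1. Its first property implies $\mathrm{Err}^-\ge R_*$, which completes part 2.

For part 1, fix $\eta\in(0,1)$ and $C>0$. Let $K$ be a fixed kernel rescaled to have support in $[-\lambda^{-2},\lambda^{-2}]^2$. Put $\theta=\arcsin((1-\eta)\bar q)$. For $z\in\mathbb R$, define

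$$g_z(x)=\theta(x,\lambda+z)-\theta(x,-\lambda+z),\qquad G_z=\int_{-C}^Cg_z^2\,\varphi.$$

We claim that $G_z\le\pi^2t^2+o(1)$, uniformly over $|z|\le C$.

Let $\Omega=[-C,C]\times[-\lambda+z,\lambda+z]$, and use Appendix F.3 with

$$a(x,s)=\frac{\varphi(x)\,g_z(x)\,\mathbf 1_\Omega(x,s)}{\cos\theta(x,s)}.$$

Equation (12) gives $\Lambda(\psi)=G_z/(1-\eta)\ge G_z$. Near $\Omega$, the gradient of $\log p$ is $O(\lambda)$, so $\varpi=1+O(1/\lambda)$.

For large $\lambda$, we have $s^2/2\le\frac34\lambda|s|$ on $\Omega$. Dominated convergence in the variable $\lambda s$ gives, uniformly over $|x|,|z|\le C$,

$$\int_{-\lambda+z}^{\lambda+z}e^{s^2/2}\operatorname{sech}(\lambda s+\nu x)\,ds\sim\frac\pi\lambda.$$

The region $|s|>\lambda/2-1$ contributes $o(1/\lambda)$. By (1) and (13),

$$\|\psi\|^2\le(1+o(1))\frac{\pi G_z}{\lambda c_\lambda},\qquad\|\psi\mathbf 1_{|S|>\lambda/2}\|^2\le o(1)\frac{G_z}{\lambda c_\lambda}.$$

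The function $a$ is bounded by a constant depending only on $\eta$. Its support has area $O(\lambda)$, and $\iint|\partial_sK|=O(\lambda^2)$. Hence $\mathbb E\max_\sigma|\partial_s\psi|=O(\lambda^3)$.

Apply (5) with $s_0=\lambda/2$ and $\rho=1/\lambda$. This is allowed for large $\lambda$, since $\Pr(|S|\le\lambda/2)\le4/\lambda^2$. We have $\Gamma(\rho)\to1$ and $\delta^2/\tau\sim\pi t^2\lambda c_\lambda$. In particular, $\delta^2\lambda^3\to0$. We obtain

$$G_z\le(1+o(1))\,\pi t\sqrt{G_z}+o(1),$$

which proves the claim.

Replacing $q$ by $\sin\theta=(1-\eta)K*q$ changes $\mathbb E[y\,q(X,S)]$ by at most $\eta+O(\lambda^{-2})$. Moreover,

$$\mathbb E[y\sin\theta(X,S)]=\int\varphi(z)\,\frac12\int\big[f_+(x)\sin\theta(x,\lambda+z)-f_-(x)\sin\theta(x,-\lambda+z)\big]\,dx\,dz.$$

The bracket is the imaginary part of a complex number with modulus $|f_+e^{\mathrm ig_z}-f_-|$. For $|z|\le C$, the claim shows that $|g_z|\mathbf 1_{[-C,C]}$ is feasible for $\mathcal A_\nu(t+o(1))$. Therefore

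$$\limsup_{\lambda\to\infty}\mathbb E[y\,q(X,S)]\le\mathcal A_\nu(t)+\eta+\Pr(|X|>C)+2\Phi(-C).$$

Let $\eta\to0$ and $C\to\infty$. This completes the proof. ∎

## G Proof of Theorem 4.2

**Upper bound.** Let $\theta$ be feasible for $V(b)$. Multiplying $\theta$ by a constant slightly below one changes its error arbitrarily little. We may thus assume that $\mathbb EF(X,S)<b'<b$ for some $b'$.

Run Algorithm 1 with the one-hop score and $J=\tau b'$. As $\tau\to0$, the law of $(y,X,\widehat S)$ converges in total variation to that of $(y,X,S)$. Theorem 5.4 therefore applies for small $\tau$, and the resulting error tends to that of $\theta$. Theorem 5.3, with $L=0$, gives the budget $2\sqrt{\tau b'}+o(1)$. This is below $2\sqrt{\tau b}$ for large $d$.

**Lower bound.** Take any sequence $\tau\to0$. Pass to a subsequence on which the functions from Theorem 6.1 converge weak-$*$ in $L^\infty$ to a function $q$. The error, $\Lambda(\psi)$ and $\|\psi\|^2$ are all weak-$*$ continuous functions of $q$.

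Apply (5) with $s_0=\infty$ and $\rho=2\tau$. Since $\delta^2/\tau\to b$ and $\Gamma(2\tau)\to1$, the limit $q$ satisfies

$$\Lambda(\psi)\le\sqrt b\,\|\psi\|\quad\text{for every test function }\psi.$$

Fix $\eta\in(0,1)$ and $C>\lambda+1$. Put $\Omega=[-C,C]^2$ and $\theta_0=\arcsin((1-\eta)\bar q)$. Use Appendix F.3 with $a=\mathbf 1_\Omega\,p\,\partial_s\bar q/\cos^2\theta_0$, and let

$$\mathcal I=\iint_\Omega\frac{p\,(\partial_s\bar q)^2}{\cos^2\theta_0}.$$

Equations (12) and (13) give $\Lambda(\psi)=\mathcal I$ and $\|\psi\|^2\le\varpi\mathcal I$. Hence $\iint_\Omega p\,(\partial_s\theta_0)^2\le\mathcal I\le\varpi b$.

Choose a smooth odd function $\chi:\mathbb R\to[-C,C]$ with $0\le\chi'\le1$. Let it be the identity on $[-C+1,C-1]$ and constant for large $s$. Define

$$\theta(x,s)=\varpi^{-1/2}\,\theta_0(x,\chi(s))\,\mathbf 1[|x|\le C].$$

The density $p(x,s)$ decreases as $s$ moves away from $[-\lambda,\lambda]$, so $p(x,s)\le p(x,\chi(s))$. Using $\chi'^2\le\chi'$ and changing variables gives $\mathbb E(\partial_s\theta)^2\le b$. Thus $\theta$ is feasible for $V(b)$.

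Now shrink the support of $K$, so that $\varpi\to1$ and $\bar q\to q$ locally in $L^1$. Then let $\eta\to0$ and $C\to\infty$. The error of $\theta$ converges to the error of $q$, which is therefore at least $V(b)$.

**Strict improvement over the features.** Since $R_*<\Phi(-\nu)$, smoothing the Bayes rule gives an admissible $\theta_1$ with error below $\Phi(-\nu)$. For $\eta,\eta'\in(0,1)$, consider the mean function

$$q=\eta\sin\theta_1+(1-\eta)(1-\eta')\operatorname{sign}(x).$$

The functional $\mathbb E[(\partial_sq)^2/(1-q^2)]$ is convex in $q$, and it vanishes on functions of $x$ alone. Hence $\arcsin q$ is feasible for $V(b)$ as soon as $\eta\,\mathbb E(\partial_s\theta_1)^2\le b$. Fix such an $\eta$ and let $\eta'\to0$. The error tends to a strict convex combination of $\Phi(-\nu)$ and the error of $\theta_1$. This proves $V(b)<\Phi(-\nu)$. ∎
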